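# TOLL: The Optimal Approximation Ratio for Coverage Bandits That Must Play Exactly $K$ Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which the agent must play exactly $K$ of $N$ arms in each round and observes only their joint reward. The expected reward is a coverage function, such as the expected maximum of arbitrarily correlated arm rewards. Known efficient algorithms with approximation ratio $1-1/e$ either play smaller sets or use richer feedback. Feige and Tennenholtz (2017) showed that queries of size exactly $K$ lower the attainable ratio to $1/2$ for general submodular functions. For coverage functions they obtained a ratio above $1/2$, leaving a gap to $1-1/e$ even without noise.

We close this gap. Our algorithm, TOLL, attains the ratio $1-1/e-O(1/K)$ against adversarial rewards, with regret $O(\sqrt{KNT\log N})$ and linear storage. With partial enumeration it attains $1-1/e$ for every $K$, with regret $\mathrm{poly}(N)\sqrt T$. In particular, $1-1/e$ is achievable in randomized polynomial time from queries of size exactly $K$. No larger constant is achievable unless $\mathrm{NP}=\mathrm{RP}$.

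## 1 Introduction

We consider an agent that repeatedly offers $K$ out of $N$ items and is rewarded when the offer contains something good. A shop fills $K$ display slots and records whether a sale occurs. A storage system contacts $K$ replicas and benefits from the fastest reply. A campaign seeds $K$ users and counts how many people it reaches. In each case the expected reward is a coverage function. The number $K$ is often fixed by a layout or a contract, so the agent cannot leave slots empty in order to experiment.

This restriction defeats the standard methods. The greedy algorithm evaluates sets of sizes $1,2,\dots,K$. Sampling $K$ arms with replacement produces a smaller set whenever two draws coincide. Padding such a set corrupts the feedback, because the observed reward then includes the contribution of the padding.

The obstruction is real. Feige and Tennenholtz (2017) asked whether queries of size exactly $K$ give the same approximation ratios as unrestricted queries. For monotone submodular functions they proved that the answer is no: the ratio drops from $1-1/e$ to $1/2$. For coverage functions they showed that $1/2$ can be exceeded, but did not determine the ratio.

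We show that for coverage functions nothing is lost. TOLL samples $K$ distinct arms and updates their weights from the joint reward. It also charges each played arm a small toll, proportional to the observed reward. The toll offsets the credit that a frequently drawn arm receives for the padding caused by its repeats.

Our contributions are as follows.

1. We propose TOLL, which plays only sets of size $K$ and uses only the joint reward. It needs $O(N)$ space and $O(N\log N)$ expected time per round.
2. We prove that its $(1-1/e-O(1/K))$-regret is $O(\sqrt{KNT\log N})$ for every sequence of coverage functions.
3. We remove the $O(1/K)$ term at polynomial cost. This determines the optimal polynomial-time ratio for coverage functions in the model of Feige and Tennenholtz.

## 2 Related Works

With unrestricted value queries, the greedy algorithm has ratio $1-1/e$ (Nemhauser et al., 1978), and improving it is NP-hard even for coverage functions (Feige, 1998). The work closest to ours is Feige and Tennenholtz (2017). Besides their result for coverage, they show that ratio $(1+\epsilon)/2$ for monotone submodular functions needs a number of size-$K$ queries exponential in $\epsilon K$.

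In continuous submodular maximization, stationary points guarantee only $1/2$ (Hassani et al., 2017). Pedramfar et al. (2023) obtain $1/2$ when queries must stay in a general feasible set. A recent preprint (arXiv:2612.41940) also studies feasible queries for continuous objectives.

Among online algorithms, Radlinski et al. (2008) obtain $1-1/e$ by observing the position of the first successful arm. Streeter and Golovin (2008) use only the joint reward, but explore with smaller sets. Pasteris et al. (2024) obtain $\tilde O(\sqrt{KNT})$ regret for sum-max rewards, which include coverage, by drawing $K$ arms with replacement. The first term of our estimator follows theirs. The toll and the analysis of sampling until $K$ distinct arms appear are new.

Simchowitz et al. (2016) and Agarwal et al. (2021) score an arm by the mean joint reward of random $K$-sets containing it. They find the exact optimum when the arms are independent or consistently ordered. We use a score of the same kind without either assumption.

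**Table 1: Comparison of algorithms for coverage rewards.**

| Algorithm | Set size | Feedback | Ratio | Regret |
|---|---|---|---|---|
| Radlinski et al. (2008) | $K$ | first success | $1-1/e$ | $\tilde O(K\sqrt{NT})$ |
| Pasteris et al. (2024) | $\le K$ | joint reward | $1-1/e$ | $\tilde O(\sqrt{KNT})$ |
| Feige and Tennenholtz (2017) | $K$ | exact value | above $1/2$ | offline |
| Theorem 5 | $K$ | joint reward | $1-1/e-O(1/K)$ | $\tilde O(\sqrt{KNT})$ |
| Theorem 6 | $K$ | joint reward | $1-1/e$ | $\mathrm{poly}(N)\sqrt T$ |

## 3 Problem Formulation

The arms are $[N]=\{1,\dots,N\}$, and an action is a subset of size exactly $K$. An adversary fixes set functions $f_1,\dots,f_T$ in advance. In round $t$ the agent plays an action $A_t$ and observes only a reward $r_t\in[0,1]$. Given the past and the agent's random choices in round $t$, this reward has mean $f_t(A_t)$. For a ratio $\alpha$, the $\alpha$-regret is

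$$R_\alpha=\alpha\max_{|S|=K}\sum_{t=1}^T f_t(S)-\mathbb E\sum_{t=1}^T r_t .$$

**Assumption 1 (Coverage).** Each $f_t$ is a nonnegative combination of the functions $A\mapsto\mathbf 1\{A\cap X\neq\emptyset\}$, where $\emptyset\ne X\subseteq[N]$.

The assumption holds for the maximum of arm rewards $x_i\in[0,1]$ with any joint distribution, because

$$\max_{i\in A}x_i=\int_0^1\mathbf 1\{A\cap\{i:x_i>\theta\}\ne\emptyset\}\,d\theta .$$

It also holds for facility location, for the purchase probability in any random utility model, and for influence spread in live-edge models.

In the offline problem there is one coverage function $f$, and the algorithm may query $f(A)$ only when $|A|=K$. Throughout, real arithmetic has unit cost and logarithms are natural.

## 4 Limits on the Approximation Ratio

Feige (1998) proved that, for every $\epsilon>0$, it is NP-hard to distinguish set systems in which some $K$ sets cover the universe from those in which no $K$ sets cover more than a $1-1/e+\epsilon$ fraction. This has a standard consequence.

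**Theorem 1.** Let $\epsilon,\beta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees $R_{1-1/e+\epsilon}\le \mathrm{poly}(N)\,T^{1-\beta}$.

*Proof.* Let every $f_t$ be the covered fraction in a given set system. Choose a polynomial $T$ for which the regret bound is at most $\epsilon T/2$. If a full cover exists, the best played set has expected value at least $1-1/e+\epsilon/2$. Its value then exceeds $1-1/e+\epsilon/4$ with probability at least $\epsilon/4$. This decides Feige's problem with parameter $\epsilon/4$ and one-sided error. ∎

Average-reward scores alone can stall at $1/2$. Take arms $a_1,\dots,a_K,o_1,\dots,o_K$. Up to scaling, give weight $1$ to each $X=\{a_i,o_i\}$ and weight $1-2/K$ to each $X=\{o_i\}$. The action $\{a_1,\dots,a_K\}$ has value $K$, while the optimum is $2K-2$. Yet replacing a uniformly random member by any $o_j$ lowers the expected value by $1/K$.

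## 5 Proposed TOLL Algorithm

Let $M=K+10$. If $N<M$, a uniformly random action already has ratio $K/N\ge1-10/K$. We therefore assume $N\ge M$, and also $K\geq3$.

The algorithm keeps a positive weight vector in

$$\mathcal P=\Big\{s\in[0,1]^N:\sum_js_j=M\Big\}.$$

For a set $B$, write $s(B)=\sum_{j\in B}s_j$ and $\rho(B)=M-s(B)$. Every action $A$ has $\rho(A)\ge10$.

**Algorithm 1: TOLL$(T,N,K)$**

1. Set $s_j=M/N$ for all $j$, and $\eta=\sqrt{M\log(eN/M)/(NT)}$.
2. In each round:
   - Draw arms $I_1,I_2,\dots$ independently from $s/M$ until $K$ distinct arms have appeared. Let $A$ be the set of these arms.
   - Play $A$ and observe $r$.
   - Let $n_j$ count the occurrences of $j$ among $I_1,\dots,I_{K-2}$, and set
   $$\hat\ell_j=(1-r)\frac{n_j}{s_j}+r\,\frac{\mathbf 1\{j\in A\}}{2\rho(A)} .$$
   - Update $s_j\leftarrow\min\{1,c\,s_je^{-\eta\hat\ell_j}\}$, with $c$ chosen so that the weights sum to $M$.

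The second term of $\hat\ell_j$ is the toll. The update is the usual entropic mirror descent step on $\mathcal P$, and $c$ is found by sorting. The expected number of draws is at most $\sum_{i<K}M/(M-i)=O(K\log K)$. A round thus takes $O(N\log N)$ expected time and $O(N)$ space.

## 6 Regret Analysis

We bound the approximate regret of each round by a linear regret, which mirror descent then controls. Fix a round with weights $s$ and reward function $f$. Define $F=\mathbb Ef(A)$, $F_j=\mathbb E[f(A)\mid I_1=j]$, and

$$\Gamma_j=(K-2)(F_j-F)+\frac M2\,\mathbb E\left[\frac{f(A)\mathbf 1\{j\notin A\}}{\rho(A)}\right]-\frac F2. \tag{1}$$

Permuting the first $K$ draws does not change $A$. Hence $\ell=\mathbb E\hat\ell$ satisfies

$$\ell_j=\frac{K-2}{M}(1-F_j)+\mathbb E\left[\frac{f(A)\mathbf 1\{j\in A\}}{2\rho(A)}\right].$$

Since $\sum_js_jF_j=MF$ and $s(A)=M-\rho(A)$, we get $\langle\ell,s\rangle-M\ell_j=\Gamma_j$. So every set $S$ of size $M$ satisfies

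$$\langle\ell,s-\mathbf 1_S\rangle=\frac1M\sum_{j\in S}\Gamma_j. \tag{2}$$

### 6.1 The cost of forcing an arm into the action

Both $F$ and $\Gamma_j$ are linear in $f$. In this subsection we therefore take $f(A)=\mathbf 1\{A\cap X\ne\emptyset\}$ and put $\lambda=s(X)$.

We use the standard embedding of the draws in a Poisson process of rate $M$. The draws of the individual arms then form independent Poisson processes of rates $s_i$. Let $\tau$ be the time at which the $K$-th distinct arm appears. Let $Z$ be the event that exactly one draw in $[0,\tau]$ lies in $X$, counting repeats, and that this draw occurs strictly before $\tau$. Note that $\mathbf 1_Z\le f(A)$.

**Lemma 2.** For $j\notin X$,

$$(K-2)(F-F_j)\le\mathbb E\left[\mathbf 1_Z\mathbf 1\{j\notin A\}\left(\frac12+\frac M{2\rho(A)}\right)\right].$$

*Proof sketch.* Forcing $j$ into the action evicts the last arrival. We compare the probability that $X$ is first hit by that arrival with the probability that it is hit once earlier. The full proof is in Appendix A. ∎

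The term $M/(2\rho(A))$ is exactly what the toll cancels. Substituting into (1) gives, for $j\notin X$,

$$-\Gamma_j\le\frac12\Pr(Z,\,j\notin A)-\frac M2\,\mathbb E\left[\frac{(f(A)-\mathbf 1_Z)\mathbf 1\{j\notin A\}}{\rho(A)}\right]+\frac F2. \tag{3}$$

We next show that the toll does not overcharge any arm. Delete all draws of arm $j$, and define $\tilde A,\tilde\tau,\tilde Z$ from the remaining process. Then $j\notin A$ exactly when $j$ is not drawn before $\tilde\tau$. On that event, $A=\tilde A$ and $\mathbf 1_Z=\mathbf 1_{\tilde Z}$. Write $\varphi_j=e^{-s_j}\in[1/e,1]$.

**Lemma 3.** For $j\notin X$,

$$\varphi_j\frac{\rho(\tilde A)}M\le\Pr\big(j\notin A\mid\tilde A,\mathbf 1_{\tilde Z}\big)\le\varphi_j+\frac{10}M .$$

Moreover, every arm $j$ satisfies $\mathbb E[M\mathbf 1\{j\notin A\}/\rho(A)]\ge\varphi_j$.

*Proof sketch.* Conditioned on the order of arrivals, the probability is a product of at most $K+1$ factors. Each arrival removes at most one unit of weight, which controls this product. See Appendix B. ∎

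### 6.2 Regret in one round

**Lemma 4.** There is an absolute constant $C\ge1000$ with the following property. For $K\ge1000$, every positive $s\in\mathcal P$, every coverage function $f$, and every $S$ with $|S|=M$,

$$F+\frac1M\sum_{j\in S}\Gamma_j\ge\left(1-\frac1e-\frac CK\right)f(S). \tag{4}$$

For the constant function $f\equiv1$, the left side is at least $2/3$.

*Proof sketch.* If $S$ misses $X$, inequality (3) suffices. Otherwise, an arm of $S\cap X$ contributes almost $1-F$. Lemmas 2 and 3 bound the remaining loss by $1/e+O(1/K)$. See Appendix C. ∎

### 6.3 Total regret and query complexity

**Theorem 5.** Under Assumption 1, TOLL satisfies

$$R_{1-1/e-C/K}\le3\sqrt{MNT\log(eN/M)} .$$

*Proof sketch.* Combine (2) and (4) with the mirror descent bound. See Appendix D. ∎

**Theorem 6.** There is an absolute constant $d$ with the following property. For all $1\le K\le N$, an algorithm that plays only sets of size $K$, in expected time $O(N^d)$ per round, satisfies

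$$R_{1-1/e+1/(3K)}=O\big(N^d\sqrt T\big).$$

*Proof sketch.* We run one copy of TOLL for each guess of a constant number of optimal arms. A correct guess gains more than the $C/K$ lost in Theorem 5. See Appendix E. ∎

**Corollary 7.** For every coverage function $f$ and every $\delta\in(0,1)$, a randomized algorithm that queries only sets of size $K$ finds an action $A$ with

$$f(A)\ge(1-1/e)\max_{|S|=K}f(S)$$

with probability at least $1-\delta$. Its expected running time is polynomial in $N$ and $\log(1/\delta)$.

*Proof.* Query $\lceil N/K\rceil$ actions whose union is $[N]$, and let $v$ be the largest answer. Subadditivity gives $v\le\mathrm{OPT}\le Nv$. If $v=0$, every action is optimal.

Otherwise, run the algorithm of Theorem 6 on $f/(Nv)$. Choose a polynomial $T$ for which the regret bound is at most $T/(6KN)$. The best queried set has expected value at least $(1-1/e+1/(6K))\,\mathrm{OPT}$. Its value never exceeds $\mathrm{OPT}$, so it is at least $(1-1/e)\,\mathrm{OPT}$ with probability at least $1/(6K)$. Return the best set from $\lceil6K\log(1/\delta)\rceil$ runs. ∎

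**Remark 8.** We have not optimized the constants, and the proofs give large values of $C$ and $d$. Theorem 5 is informative for large $K$. Theorem 6 identifies the polynomial-time threshold for all $K$, but is not a practical method.

## 7 Conclusion

For coverage functions, the optimal polynomial-time approximation ratio remains $1-1/e$ when every query has size exactly $K$. This holds even for adversarial rewards with bandit feedback. It contrasts with general submodular functions, for which the same restriction lowers the ratio to $1/2$.

Two questions remain. One is whether the exact ratio can be attained at the regret rate of Theorem 5. The other is whether the result extends to queries restricted to the bases of a matroid.

## Appendix A: Proof of Lemma 2

Let $A'$ be the set of the first $K-1$ distinct arms. Prepending $j$ to the sequence of draws leaves $A$ unchanged if $j\in A$. Otherwise it changes $A$ to $A'\cup\{j\}$. Given $A'=B$ with $B\cap X=\emptyset$, the next distinct arm lies in $X$ with probability $\lambda/\rho(B)$. Hence

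$$F-F_j=\sum_B\frac{\lambda}{\rho(B)}\Pr(A'=B), \tag{5}$$

where $B$ ranges over the $(K-1)$-sets disjoint from $X\cup\{j\}$.

Fix such a $B$ and write $\rho=\rho(B)$. For $i\in B$, let

$$q_i(u)=s_i\,e^{-(\rho+s_i)u}\prod_{l\in B\setminus\{i\}}(1-e^{-s_lu}).$$

This is the density of the event that $A'=B$ and that $i$ completes $B$ at time $u$. It contains the factor $e^{-\lambda u}$, the probability of no draw from $X$ before $u$. Exactly one such draw has probability $\lambda ue^{-\lambda u}$. Therefore

$$\Pr(A'=B)=\sum_{i\in B}\int_0^\infty q_i(u)\,du,\qquad \Pr(Z,\,A\setminus X=B)=\lambda\sum_{i\in B}\int_0^\infty u\,q_i(u)\,du .$$

The function $uq_i(u)$ vanishes at $0$ and at $\infty$. Integrate its derivative and use $x/(e^x-1)\ge1-x/2$ for $x>0$:

$$0=\int_0^\infty q_i(u)\Big[1-(\rho+s_i)u+\sum_{l\in B\setminus\{i\}}\frac{s_lu}{e^{s_lu}-1}\Big]du\ge\int_0^\infty q_i(u)\Big[K-1-\frac{M+\rho+s_i}2\,u\Big]du .$$

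The last step also uses $s(B)=M-\rho$. Since $s_i\le1$ and $K-2\le M+\rho$, we have

$$\frac{M+\rho+s_i}{K-1}\le\frac{M+\rho}{K-2}.$$

It follows that $(K-2)\int q_i\le\frac{M+\rho}2\int uq_i$. Summing over $i$ and multiplying by $\lambda/\rho$ gives

$$(K-2)\frac\lambda\rho\Pr(A'=B)\le\Big(\frac12+\frac M{2\rho}\Big)\Pr(Z,\,A\setminus X=B).$$

On the event on the right, $j\notin A$ and $\rho(A)\le\rho$. These events are disjoint for different $B$. Summing over $B$ and using (5) proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Work in the process with arm $j$ deleted. Mark a draw if it is the first draw of its arm, or if it is the second draw from $X$ overall. Let $\mathcal L$ be the ordered list of the arms of the marked draws up to $\tilde\tau$. This list has length $\nu\in\{K,K+1\}$, and it determines both $\tilde A$ and $\mathbf 1_{\tilde Z}$.

The growing list is a continuous-time Markov chain. The arms eligible for the next mark are the unseen arms, together with the seen arm of $X$ if $X$ has been drawn exactly once. Let $Q_i$ be their total weight before step $i$. Given $\mathcal L$, the holding times are independent exponentials with rates $Q_i$. Thus

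$$\Pr(j\notin A\mid\mathcal L)=\mathbb E[e^{-s_j\tilde\tau}\mid\mathcal L]=\prod_{i=1}^\nu\Big(1-\frac{s_j}{Q_i+s_j}\Big). \tag{6}$$

Since $Q_i+s_j\le M$ and $\nu\ge K$, this is at most $e^{-s_jK/M}\le\varphi_j+10/M$.

For the lower bound, put $\rho=\rho(\tilde A)\ge10$. Before step $i$, at most $i-1$ arms have been seen, and all of them lie in $\tilde A$. Hence

$$Q_i+s_j\ge x_i:=\max\{M-i+1,\rho\}.$$

Using $-\log(1-1/x)=\int_0^1dv/(x-v)$, we obtain

$$\sum_{i=1}^{K+1}-\log\Big(1-\frac1{x_i}\Big)\le\int_0^{M-1}\frac{dy}{\max\{M-y,\rho-1\}}=\log\frac M{\rho-1}+\frac{\rho-2}{\rho-1}\le\log\frac M\rho+1 .$$

Bernoulli's inequality gives $1-s_j/x_i\ge(1-1/x_i)^{s_j}$. So (6) is at least

$$\Big(\frac{\rho}{eM}\Big)^{s_j}\ge\varphi_j\frac\rho M .$$

Averaging over $\mathcal L$ proves the first statement.

For an arbitrary arm $j$, the same argument with only first draws marked gives $\Pr(j\notin A\mid\tilde A)\ge\varphi_j\rho(\tilde A)/M$. This proves the second statement. ∎

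## Appendix C: Proof of Lemma 4

For $f\equiv1$, Lemma 3 gives $\Gamma_j\ge(1/e-1)/2>-1/3$, which proves the last claim.

By linearity, it suffices to prove (4) for $f(A)=\mathbf 1\{A\cap X\ne\emptyset\}$. If $S\cap X=\emptyset$, then (3) and $\mathbf 1_Z\le f(A)$ give $\Gamma_j\ge-F$ for every $j\in S$, and (4) follows. From now on, fix $j_0\in S\cap X$.

**Step 1: Arms in $X$.** For $j\in X$ we have $F_j=1$. Lemma 3 and $\rho(A)\ge10$ give

$$\mathbb E\left[\frac{Mf(A)\mathbf 1\{j\notin A\}}{\rho(A)}\right]\ge\varphi_j-\frac M{10}(1-F).$$

Since $K-2\ge M/20$, it follows that $\Gamma_j\ge(\varphi_j-F)/2$. For $j_0$ we use instead the bound $\Gamma_{j_0}\ge(K-2)(1-F)-F/2$, which is immediate from (1).

Define $U_j=(F-\varphi_j)/2$ for $j\in X$, and $U_j=-\Gamma_j$ for $j\notin X$. Let $\bar U$ be the average of $U_j$ over $S$. Then

$$F+\frac1M\sum_{j\in S}\Gamma_j\ge F+\frac{(K-2)(1-F)-1/2}M-\bar U\ge1-\frac{13}M-\bar U. \tag{7}$$

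It remains to prove $\bar U\le1/e+O(1/K)$.

**Step 2: Arms outside $X$.** Fix $j\notin X$. Put $z=\Pr(\tilde Z)$ and $\tilde F=\mathbb Ef(\tilde A)$. Since $\tilde A\supseteq A\setminus\{j\}$, we have $\tilde F\ge F$. Applying the lower bound of Lemma 3 in (3) gives

$$U_j\le\frac12\Pr(Z,\,j\notin A)+\frac{\varphi_j}2(z-\tilde F)+\frac F2. \tag{8}$$

Let $\xi$ be the time at which $K-1$ distinct arms outside $X\cup\{j\}$ have appeared, and let $B$ be the set of these arms. If there are too few such arms, set $\xi=\infty$ and read all expectations involving $\xi$ as zero. The pair $(\xi,B)$ is independent of the draws from $X\cup\{j\}$.

The event $\tilde Z$ says that $X$ is drawn exactly once before $\xi$, and in that case $\tilde\tau=\xi$. Hence

$$z=\mathbb E[\lambda\xi e^{-\lambda\xi}],\qquad\Pr(Z,\,j\notin A)=\mathbb E[\lambda\xi e^{-\lambda\xi}e^{-s_j\xi}]. \tag{9}$$

The set $\tilde A$ meets $X$ either before $\xi$ or at the next distinct arrival. So $\tilde F=x+\mu$, where

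$$x=1-\mathbb Ee^{-\lambda\xi},\qquad\mu=\mathbb E\left[e^{-\lambda\xi}\frac\lambda{\rho(B\cup\{j\})}\right]. \tag{10}$$

Let $H(y)=-(1-y)\log(1-y)$, with $H(1)=0$. Since $H$ is concave, Jensen's inequality gives $z\le H(x)$. For $\kappa>0$ and $\gamma\ge0$, differentiation shows that

$$\Psi(\kappa,\gamma):=\max_{y\in[0,1]}\{\kappa H(y)+\gamma y\}=\gamma+\kappa e^{-1-\gamma/\kappa}.$$

The function $\Psi$ is jointly convex and nondecreasing in both arguments. We need three values:

$$\Psi(1,0)=\frac1e,\qquad\Psi\Big(\frac37,\frac27\Big)<0.367<\frac1e,\qquad\Psi(0.34,0.317)<0.367. \tag{11}$$

**Step 3: Spread weights.** Suppose that every action has $\rho\ge M/6$.

Let $j\notin X$. At least $K-1$ draws occur by time $\xi$, so $\mathbb Ee^{-\lambda\xi}\le(1-\lambda/M)^{K-1}$. Therefore

$$\mu\le\frac{6\lambda}M\Big(1-\frac\lambda M\Big)^{K-1}\le\frac6K,\qquad x\ge F-\frac6K .$$

Let $y^*$ maximize $H(y)-y/2$ over all $y\in[0,1]$ with $y\ge F-6/K$. This point does not depend on $j$.

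Lemma 3 gives $\Pr(Z,\,j\notin A)\le\varphi_jz+10/M$. Insert this in (8), and use $z\le H(x)$, $\tilde F\ge x$ and $F\le y^*+6/K$. We obtain

$$U_j\le\varphi_j\Big(H(y^*)-\frac{y^*}2\Big)+\frac{y^*}2+\frac8K .$$

The same bound holds for $j\in X$, because then $U_j=\varphi_j(H(1)-1/2)+F/2$.

Let $\bar\varphi$ be the average of $\varphi_j$ over $S$. Averaging the last display gives

$$\bar U\le\Psi\Big(\bar\varphi,\frac{1-\bar\varphi}2\Big)+\frac8K .$$

Any $K$ arms have total weight at most $5M/6$, so $s(S)\le5M/6+10$. Jensen's inequality and $M\ge1000$ give $\bar\varphi\ge e^{-5/6-10/M}\ge3/7$. Convexity of $\Psi$ and (11) now yield $\bar U\le1/e+8/K$.

**Step 4: Concentrated weights.** Suppose instead that some action has $\rho<M/6$.

The number of distinct arms drawn by time $4/3$ is a sum of independent indicators. Its mean is at most

$$K(1-e^{-4/3})+\frac43\cdot\frac M6\le0.97K,$$

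so its variance is at most $K$. Let $j\notin X$. If $\xi<4/3$, this number is at least $K-1\ge0.99K$. Chebyshev's inequality gives

$$\Pr(\xi<4/3)\le\delta:=2500/K .$$

Split the expectations in (9) and (10) according to whether $\xi\ge4/3$. Since $\rho(B\cup\{j\})\ge\max\{10,\lambda\}$, we get

$$\Pr(Z,\,j\notin A)\le\varphi_j^{4/3}z+\delta,\qquad\mu\le\frac3{40}z+\delta .$$

Insert these bounds and $F\le\tilde F=x+\mu$ in (8). The result is

$$U_j\le\kappa(\varphi_j)z+\frac{1-\varphi_j}2x+\delta\le\Psi\Big(\kappa(\varphi_j),\frac{1-\varphi_j}2\Big)+\delta,$$

where

$$\kappa(\varphi)=\frac{\varphi^{4/3}+\varphi}2+\frac{3(1-\varphi)}{80}.$$

Since $\kappa$ is convex, so is the map $\varphi\mapsto\Psi(\kappa(\varphi),(1-\varphi)/2)$. At $\varphi=1$ it equals $1/e$. At $\varphi=1/e$ we have $\kappa<0.34$ and $(1-\varphi)/2<0.317$, so it is below $1/e$ by (11). Hence $U_j\le1/e+\delta$.

For $j\in X$, we have $U_j\le(1-1/e)/2<1/e$.

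In both cases $\bar U\le1/e+2500/K$. By (7), the lemma holds with $C=2513$. ∎

## Appendix D: Proof of Theorem 5

Put $\alpha=1-1/e-C/K$. The claim is trivial if $\alpha\le0$, so assume $\alpha>0$. Then $K\ge1000$.

We recall the mirror descent argument (see Audibert et al., 2014). Let

$$D(u\|s)=\sum_j\Big(u_j\log\frac{u_j}{s_j}-u_j+s_j\Big).$$

The new weight vector $s^{t+1}$ is the projection of $(s^t_je^{-\eta\hat\ell^t_j})_j$ onto $\mathcal P$ with respect to $D$. Let $u\in\mathcal P$. The Pythagorean inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$D(u\|s^{t+1})\le D(u\|s^t)-\eta\langle\hat\ell^t,s^t-u\rangle+\frac{\eta^2}2\sum_js_j^t(\hat\ell_j^t)^2 .$$

Take $u=\mathbf 1_S$ with $|S|=M$, and sum over $t$:

$$\sum_t\langle\hat\ell^t,s^t-\mathbf 1_S\rangle\le\frac{M\log(N/M)}\eta+\frac\eta2\sum_{t,j}s_j^t(\hat\ell_j^t)^2. \tag{12}$$

Each $\hat\ell_j$ is a convex combination of $n_j/s_j$ and $\mathbf 1\{j\in A\}/(2\rho(A))$. Also $\mathbb En_j^2\le s_j+s_j^2\le2s_j$. Conditionally on the past, therefore,

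$$\mathbb E\sum_js_j\hat\ell_j^2\le2N+\frac K{400}\le3N. \tag{13}$$

Choose $S$ of size $M$ containing an optimal action. By monotonicity, (2) and (4), the regret $R_\alpha$ is at most the expectation of the left side of (12). Inequality (13) and the choice of $\eta$ complete the proof. ∎

## Appendix E: Proof of Theorem 6

Let $m=60(C+1)$. If $K<2m$, run Exp3 on all $\binom NK\le N^{2m}$ actions. On $L$ actions, its regret with ratio $1$ is $O(\sqrt{LT\log L})$ (Auer et al., 2002). If $K\ge2m$ and $N<K+10$, uniformly random play has ratio $1-10/K$, which suffices. Assume neither case holds.

**The algorithm.** Let $P=\binom Nm$. For each $m$-set $Q$, keep a copy of TOLL that selects $K-m$ arms from $[N]\setminus Q$. Its action is the union of that selection with $Q$. Also keep an exponential-weights distribution $q_t$ over the copies. Each round is one of two kinds.

- With probability $1/K$, play a uniformly random copy $Q$. Update it with the loss vector $KP\hat\ell$, and charge it the loss $KP(1-r_t)$ in the exponential-weights update. All other losses are zero.
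- Otherwise, play a copy drawn from $q_t$ and update nothing.

Let $F_t^Q$ be the conditional expected reward of copy $Q$ in round $t$. The importance weights preserve the mean of each loss estimate and multiply its second moment by $KP$. Divide each copy's learning rate by $\sqrt{KP}$. By (12) and (13), each copy then has expected linear regret $O(K\sqrt{PNT\log N})$.

The same mirror descent bound on the simplex, with learning rate $\sqrt{\log P/(KPT)}$, gives for every fixed $Q$

$$\mathbb E\sum_t\sum_{Q'}q_t(Q')F_t^{Q'}\ge\mathbb E\sum_tF_t^Q-O\big(\sqrt{KPT\log P}\big). \tag{14}$$

**A good copy.** Let $S^*$ be an optimal action and let $V=\sum_tf_t(S^*)$. A uniformly random $m$-subset of $S^*$ meets each set met by $S^*$ with probability at least $m/K$. Hence some $m$-set $Q\subseteq S^*$ satisfies $\sum_tf_t(Q)\ge mV/K$.

The function $A\mapsto f_t(Q\cup A)$ is the constant $f_t(Q)$ plus a coverage function. Apply Lemma 4 to each part, with a comparator of size $K-m+10$ in $[N]\setminus Q$ that contains $S^*\setminus Q$. Put $\alpha'=1-1/e-2C/K>0$. Since $K-m\ge K/2$ and $2/3-\alpha'\ge1/30$,

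$$\mathbb E\sum_tF_t^Q+O\big(K\sqrt{PNT\log N}\big)\ge\sum_t\Big[\frac23f_t(Q)+\alpha'\big(f_t(S^*)-f_t(Q)\big)\Big]\ge\Big(\alpha'+\frac m{30K}\Big)V .$$

The last coefficient equals $1-1/e+2/K$.

Rewards are nonnegative, so the algorithm earns at least $1-1/K$ times the left side of (14). Finally,

$$\Big(1-\frac1K\Big)\Big(1-\frac1e+\frac2K\Big)\ge1-\frac1e+\frac1K .$$

Since $P\le N^m$ and $m$ is an absolute constant, both the regret and the running time have the stated form. ∎
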